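# Acknowledgement-driven transmit power policies are worst-case optimal for stabilising multi-link wireless networked control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emulation-based designs for wireless networked control systems provide transmit powers that suffice for stability. They do not say how much power is necessary, or how much could be saved by adapting the powers to the plant state. We answer both questions in the worst case over the standard class of non-linear systems described by an error growth matrix and an $\mathcal L_2$ gain. We assume Poisson transmission instants, a memoryless channel with arbitrary interference, and ideal acknowledgements. We show that finite-state policies that observe only the acknowledgements need the same transmission rate as policies that know the plant and its entire trajectory. For all but countably many values of the gain, they also need the same average power. A convex program produces such a policy. Its dual produces a single plant, with arbitrarily slightly larger gain, whose state diverges exponentially under every causal policy that spends less. For large networks of interchangeable links with a diagonal growth matrix, we obtain the minimum power asymptotically as the cost of explicit throughput demands.

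## 1 Introduction

In a wireless networked control system (WNCS), raising the transmit power of one link improves its reliability, drains its battery and disturbs the other links. A basic design question is therefore how little power keeps the closed loop stable.

For non-linear plants, this question is usually approached by emulation [2]. The controller is designed without the network, and the loop is summarised by a growth bound on the network-induced error and an $\mathcal L_2$ gain. Stability conditions for random transmissions or losses are given in [3–5]. Maass, Nešić, Postoyan, Varma and Lasaulce [1] consider several interfering links and minimise constant powers subject to such a condition. Varma et al. [6] optimise threshold policies for one link, using the time since the last acknowledgement (ACK). These works rest on sufficient conditions for prescribed families of policies.

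Much richer policies are available. Try-once-discard scheduling serves the largest error [7], and state-dependent power control spends energy when the error warrants it [8]. Under stochastic disturbances, state-dependent transmission can be strictly better than periodic transmission [9]. The closest negative result we know is due to Antunes and Hespanha [10]. For a linear plant and one lossless link, they show under technical assumptions that event-triggering cannot improve both the $\ell_2$ gain and the average rate of periodic control. With several lossy links there is no evident counterpart of the periodic schedule. Moreover, one might expect the state to be useful in deciding which links to protect from interference.

We prove that it is not useful in the worst case. Throughout, transmission instants are Poisson, the channel is memoryless and ACKs are ideal. Our contributions are the following.

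- We give a convex program whose solution is a finite-state policy driven only by ACKs. It stabilises, in mean square, every system with given growth matrix and gain (Theorem 1).
- We prove a matching converse. For any power below the value of the program, we construct one globally Lipschitz plant, with zero-order holds and slightly larger gain, that defeats every causal policy using less than that power (Theorem 2).
- We deduce that knowledge of the plant and its state does not lower the worst-case transmission rate. Except possibly at countably many gains, it does not lower the worst-case power either (Theorem 3).
- We bound the minimum power below by the cost of explicit throughput demands. The bound is asymptotically exact for large networks of interchangeable links with a diagonal growth matrix (Theorem 4).

The mechanism is that, in terms of the *squared* errors of the links, the worst-case flow is concave and the resets are linear. This allows a minimax interchange. The same structure underlies diagonal storage functions for positive systems [11,12]. We also use occupation measures [13], sup-convolution [14], and the idea from small-gain necessity proofs that an uncertain system can store energy and release it later [15].

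*Notation.* We write $|\cdot|$ for the Euclidean and induced norms, and $|s|_1=\sum_i|s_i|$. Products, squares, square roots and the order $\preceq$ on vectors are componentwise, and $a\cdot b$ is the inner product. For $e=(e_1,\dots,e_\ell)$, we let $\bar e=(|e_1|,\dots,|e_\ell|)$. For $S\subset\{1,\dots,\ell\}$, the map $R_S$ sets the components in $S$ to zero.

## 2 Setup description

### 2.1 Plant and controller

Let $x$ collect the plant and controller states, and let $w$ be a deterministic, measurable, locally bounded disturbance. The loop is closed over $\ell$ links. The error $e_i$ is the difference between the held and current values of the signal on link $i$, which may be a vector. As in [1–3], the WNCS is

$$
\dot x=\mathbf f(x,e,w),\qquad \dot e=\mathbf g(x,e,w),\qquad e(t_k^+)=R_{S_k}e(t_k). \tag{1}
$$

Here $\mathbf f,\mathbf g$ are locally Lipschitz, $t_k$ are the transmission instants, and $S_k$ is the set of links that succeed at $t_k$. The state $x$ does not jump.

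**Definition 1.** Let $A\in\mathbb R^{\ell\times\ell}$ have non-negative entries and let $\gamma>0$. The class $\mathcal C(A,\gamma)$ consists of the systems (1), of any dimensions, for which there exist a $C^1$ function $V$, a continuous $G$ with values in $\mathbb R^\ell_{\ge0}$, and $a_1,\dots,a_4>0$ such that $a_1|x|^2\le V(x)\le a_2|x|^2$ and

$$
\bar{\mathbf g}(x,e,w)\preceq A\bar e+G(x,w), \tag{2}
$$

$$
\nabla V\cdot\mathbf f\le-a_3|(x,e)|^2-|G(x,w)|^2+\gamma^2|e|^2+a_4|w|^2. \tag{3}
$$

This is the storage-function form, for the $\mathcal L_2$ case, of hypotheses (ii) and (iii) of [1, Theorem 1]. The classes increase with $A$ and $\gamma$. Because $a_3>0$, each member of $\mathcal C(A,\gamma)$ belongs to $\mathcal C(A,\gamma')$ for some $\gamma'<\gamma$.

### 2.2 Wireless network

**Standing Assumption 1.** The instants $t_k$ form a Poisson process $N(t)$ of rate $\lambda>0$. At $t_k$, an action $p_k$ is selected from a compact metric space $\mathcal P$, at an energy cost $c(p_k)\ge0$. Given the past and $p_k$, the set $S_k$ has law $q(\cdot|p_k)$, and it is acknowledged immediately and without error. The functions $c$ and $q(S|\cdot)$ are continuous.

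We write $f_i(p)=\sum_{S\ni i}q(S|p)$ for the success probability of link $i$, and $J(t)=\sum_{t_k\le t}c(p_k)$ for the energy spent.

In the interference model of [1], $p$ is a power vector, $c(p)=\sum_ip_i$, and the links succeed independently with

$$
f_i(p)=\exp(-a_0/\mathrm{SINR}_i),\qquad \mathrm{SINR}_i=\frac{g_{ii}p_i}{\sigma_i^2+\sum_{j\ne i}g_{ji}p_j}. \tag{4}
$$

A silent link has $p_i=0$ and $f_i(p)=0$, so scheduling is part of the action. Standing Assumption 1 also covers discrete power levels, restrictions on simultaneous transmissions, and losses that are correlated across links.

## 3 Underlying power policies

We compare two information structures.

**Definition 2.** A *causal policy* selects $p_k$ as a measurable function of the trajectory of (1) up to $t_k$, all earlier transmission instants and outcomes, and private randomness. It may be designed for the particular system and initial state.

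**Definition 3.** An *ACK-driven policy* has finitely many modes and a private Poisson clock. At a tick of the clock, the mode makes a Markov transition. At $t_k$, the action is drawn from a distribution that depends only on the mode. The next mode is then drawn from a distribution that depends only on the mode, $p_k$ and $S_k$.

An ACK-driven policy never observes $x$ or $e$. We ask it for a strong stability property, while the converse uses a strong form of instability.

**Definition 4.** A policy *stabilises* (1) if there are $b_1,b_2>0$ such that, for all initial states, disturbances and $t\ge0$,

$$
\mathbb E|(x,e)(t)|^2\le b_1e^{-b_2t}|(x,e)(0)|^2+b_1\int_0^te^{-b_2(t-s)}|w(s)|^2\,ds. \tag{5}
$$

A sample path *diverges exponentially* if $\liminf_{t\to\infty}t^{-1}\log|x(t)|>0$.

By integration and Jensen's inequality, (5) implies $\mathcal L_2$ stability in expectation from $w$ to $(x,e)$. For $w=0$, it excludes exponential divergence almost surely (a.s.), by Fatou's lemma.

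## 4 Stability results

### 4.1 Stability under ACK-driven policies

We identify each mode with a weight vector $\phi$ in the Lyapunov function $V(x)+\sum_i\phi_i|e_i|^2$. Fix a finite set $\mathcal G\subset\mathbb R^\ell_{\ge0}$ and a clock rate $\kappa\ge0$, and let $\nu=\kappa+\lambda$.

A *decision* $d=(p,\phi^\circ,(\phi^S)_S)$ specifies an action, the mode $\phi^\circ\in\mathcal G$ after a tick, and the mode $\phi^S\in\mathcal G$ after each outcome $S$. Let $\mathcal D$ be the set of decisions. For $b:\mathcal G\to\mathbb R$, define

$$
\begin{aligned}
\mathcal Ab(\phi,d)&=\kappa b(\phi^\circ)+\lambda\sum_Sq(S|p)b(\phi^S)-\nu b(\phi),\\
D(\phi,d)&=\kappa\phi^\circ+\lambda\sum_Sq(S|p)R_S\phi^S-\nu\phi,\\
\mathbf H(\phi)&=\gamma^2I+\operatorname{diag}(\phi)^2+\operatorname{diag}(\phi)A+A^\top\operatorname{diag}(\phi).
\end{aligned}
$$

**Problem 1.** Minimise $\lambda\int c(p)\,d\mu$ over probability measures $\mu$ on $\mathcal G\times\mathcal D$, subject to

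$$
\int\mathcal Ab\,d\mu=0\quad\text{for all }b:\mathcal G\to\mathbb R, \tag{6}
$$

$$
\int_{\{\phi\}\times\mathcal D}\big[\mathbf H(\phi)+\operatorname{diag}D(\phi,d)\big]\,d\mu\ \text{ is negative semidefinite for all }\phi\in\mathcal G. \tag{7}
$$

Denote the value by $P^\sharp$, with $P^\sharp=\infty$ if the problem is infeasible.

The problem is convex. It is a semidefinite program when $\mathcal P$ is finite.

**Theorem 1.** *If $P^\sharp<\infty$, there is an ACK-driven policy with at most $|\mathcal G|$ modes that stabilises every system in $\mathcal C(A,\gamma)$ and satisfies $\lim_{t\to\infty}J(t)/t\le P^\sharp$ a.s.*

**PROOF:** See Appendix A. ∎

### 4.2 A converse for all causal policies

We now choose $\mathcal G$ and $\kappa$. Given $\alpha\in(0,1]$, take

$$
M\ge\frac{4(\gamma+|A|)}{\alpha},\qquad
\nu\ge\frac{4(M+|A|)(6C_M+4\lambda M)}{\alpha\gamma^2},\qquad
0<\rho\le\frac{\alpha\gamma^2}{16\nu}, \tag{8}
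$$

where $C_M=\gamma^2+M^2+2M|A|$ and $M/\rho$ is an integer. Set $\kappa=\nu-\lambda>0$ and $\mathcal G=\{0,\rho,\dots,M\}^\ell$. Write $P^\sharp_\alpha(\gamma)$ for the resulting value of Problem 1. For fixed data, $O(\alpha^{-6\ell})$ modes suffice to meet (8).

**Theorem 2.** *For every real $P<P^\sharp_\alpha(\gamma)$, there exist a system in $\mathcal C(A,(1+\alpha)^3\gamma)$, an initial state and a constant $C_*>0$ such that, with $w=0$ and under every causal policy,*

$$
\liminf_{t\to\infty}\frac{C_*\log|x(t)|+J(t)}{t}\ge P\quad\text{a.s.} \tag{9}
$$

*The system is globally Lipschitz. It consists of a plant, a static controller and zero-order holds, and each link carries two real signals.*

**PROOF:** See Appendices B and C. ∎

The system is fixed before the policy is chosen. By (9), almost every path with $\limsup J(t)/t<P$ diverges exponentially. If Problem 1 is infeasible, we may take $P>\lambda\max c$. The state then diverges exponentially a.s. under every causal policy.

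## 5 Power control policies

### 5.1 The minimum stabilising power

Define the average power of a policy as $\mathbb E\limsup_{t\to\infty}J(t)/t$, and use the convention $\inf\emptyset=\infty$.

- Let $P_{\rm ack}(\gamma)$ be the infimum of the average powers of ACK-driven policies that stabilise *every* system in $\mathcal C(A,\gamma)$.
- For a given system and initial state, with $w=0$, take the infimum of the average powers of causal policies that a.s. avoid exponential divergence. Let $P_{\rm full}(\gamma)$ be the supremum of this quantity over $\mathcal C(A,\gamma)$ and over initial states.

Thus the second designer knows the plant, observes its state and has a weaker objective.

**Theorem 3.** *Under Standing Assumption 1, the following hold.*

*(i) For all $\gamma>0$ and $\alpha\in(0,1]$,*

$$
P_{\rm full}(\gamma)\le P_{\rm ack}(\gamma)\le P^\sharp_\alpha(\gamma)\le P_{\rm full}\big((1+\alpha)^3\gamma\big).
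$$

*(ii) For all $\gamma>0$, $P_{\rm full}(\gamma)=\sup_{\gamma'<\gamma}P_{\rm ack}(\gamma')$. For all but countably many $\gamma$,*

$$
P_{\rm full}(\gamma)=P_{\rm ack}(\gamma)=\lim_{\alpha\to0}P^\sharp_\alpha(\gamma).
$$

*(iii) For all $\gamma>0$, $\inf\{\lambda:P_{\rm full}(\gamma)<\infty\}=\inf\{\lambda:P_{\rm ack}(\gamma)<\infty\}$.*

**PROOF:** (i) The three inequalities follow from the remark after Definition 4, Theorem 1 and Theorem 2, respectively.

(ii) Part (i) gives $P_{\rm ack}(\gamma')\le P_{\rm full}(\gamma)$ for $\gamma'<\gamma$. The reverse inequality for the supremum holds because each system in $\mathcal C(A,\gamma)$ lies in some $\mathcal C(A,\gamma')$ with $\gamma'<\gamma$. The monotone function $P_{\rm full}$ has at most countably many discontinuities. At every other point, (i) gives the second claim.

(iii) One inequality follows from (i). For the other, suppose $P_{\rm full}(\gamma)<\infty$ at rate $\lambda$, and let $\varsigma>1$. By (ii), an ACK-driven policy stabilises $\mathcal C(A,\gamma/\varsigma)$ at rate $\lambda$. Dividing $\mathbf f,\mathbf g,V,G$ by $\varsigma$ maps $\mathcal C(\varsigma A,\gamma)$ into $\mathcal C(A,\gamma/\varsigma)$. The same policy, run $\varsigma$ times faster, therefore stabilises $\mathcal C(\varsigma A,\gamma)\supset\mathcal C(A,\gamma)$ at rate $\varsigma\lambda$. Let $\varsigma\downarrow1$. ∎

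**Remark 1.** Theorem 3 concerns the worst case over the class. State-dependent policies may save power on a particular plant. The theorem shows that a guarantee of such a saving must use more about the plant than $(A,\gamma)$.

### 5.2 Power control as a throughput problem

The least power that supports delivery rates $r\in\mathbb R^\ell_{\ge0}$ is a familiar quantity in networking [16]:

$$
\Pi(r)=\min\Big\{\lambda\!\int c\,dm:\ \lambda\!\int f_i\,dm\ge r_i\text{ for all }i\Big\}.
$$

Here $m$ ranges over probability measures on $\mathcal P$, and $\Pi(r)=\infty$ if none is feasible. The function $\Pi$ is convex, non-decreasing and, by compactness, lower semicontinuous. Let

$$
L_i=A_{ii},\qquad T(\gamma,L)=\int_0^\infty\frac{du}{u^2+2Lu+\gamma^2},\qquad r_i^*=\frac1{T(\gamma,L_i)}.
$$

The quantity $T$ is the sampling period bound of Nešić, Teel and Carnevale [17].

To describe large networks, replace each link by a cell of $n$ interchangeable links. In this *$n$-fold network*, the transmission rate is $n\lambda$. An action consists of $p\in\mathcal P$ and one selected link per cell, and it costs $c(p)$. With probability $q(S|p)$, exactly the selected links of the cells in $S$ succeed. We take a diagonal growth matrix with entry $L_i$ throughout cell $i$. The links remain coupled through $x$.

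**Theorem 4.** *(i) For every network and every $A$, $P_{\rm full}(\gamma)\ge\Pi(r^*)$.*

*(ii) Suppose that $\Pi(r')<\infty$ for some $r'$ with $r_i'>r_i^*$ for all $i$. Then the $n$-fold networks with diagonal growth matrices satisfy*

$$
\lim_{n\to\infty}\frac{P^{(n)}_{\rm full}(\gamma)}n=\lim_{n\to\infty}\frac{P^{(n)}_{\rm ack}(\gamma)}n=\Pi(r^*).
$$

*The limit is approached by drawing $p_k$ independently from a fixed distribution and serving the links of each cell cyclically, moving on only after an ACK.*

**PROOF:** See Appendix D. ∎

## 6 Examples

**Interfering links.** Consider (4) with $\mathcal P=[0,P_{\max}]^\ell$, and suppose $p_i^0:=a_0\sigma_i^2/g_{ii}\le P_{\max}$ for all $i$. Since $f_i(p)\le\exp(-p_i^0/p_i)$, we have $p_i\ge\mathrm e\,p_i^0f_i(p)$. Equality holds when link $i$ is silent or transmits alone at power $p_i^0$. Hence, if $\mathrm e\sum_ir_i^*<\lambda$, the limit in Theorem 4 is

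$$
\Pi(r^*)=\mathrm e\sum_i\frac{p_i^0}{T(\gamma,L_i)}.
$$

For diagonal $A$, Problem 1 with the single mode $\phi=(\gamma,\dots,\gamma)$ demands the delivery rates $2(\gamma+L_i)$, and no smaller rates work with any single mode. When $L_i=0$, these rates are $\pi$ times larger than $r_i^*=2\gamma/\pi$.

**One link.** Let $\ell=1$, $A=L$ and $\bar f=\max_pf_1(p)>0$. For a feasible $\mu$, condition (7) at the smallest mode of positive mass gives $\gamma^2+2L\phi+\phi^2\le\lambda\bar f\phi$. This forces $\lambda\bar f\ge2(\gamma+L)$, which is also sufficient by the single-mode policy above. The rate in Theorem 3(iii) is thus $2(\gamma+L)/\bar f$.

The one-link specialisation of the condition in [1] reads $\lambda\bar f>\gamma+L$. By Theorem 2, it does not suffice for $\mathcal C(L,\gamma)$. Our proofs do not use the stability conditions of [1].

## 7 Conclusions

For Poisson transmissions over a memoryless interference channel with ideal ACKs, we characterised the power needed to stabilise the $\mathcal L_2$ emulation class, up to an arbitrarily small change of gain. Finite-state ACK-driven policies approach this limit, and no causal policy improves on it in the worst case.

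Our number of modes is exponential in the number of links, and our worst-case plant is non-linear. Periodic transmissions, channels with memory, other $\mathcal L_p$ gains and the subclass of linear plants remain open.

## Appendix A. Proof of Theorem 1

Problem 1 involves finitely many integrals of continuous functions on a compact set. It therefore has a minimiser $\mu$, which we may take finitely supported by Carathéodory's theorem.

Use as modes the points of $\mathcal G$ with positive mass. At each tick or transmission, draw a fresh decision from $\mu(\cdot|\phi)$ and apply it. By (6), the marginal of $\mu$ is invariant for the resulting Markov chain, so the chain never leaves these modes.

This marginal is a mixture of the invariant laws of closed irreducible classes. One of these classes has mean power at most $P^\sharp$, and we start there. The ergodic theorem gives the claim on $J$.

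If $\phi_i=0$, then $D_i\ge0$ and $\mathbf H_{ii}(\phi)=\gamma^2$, which contradicts (7). All weights in use are thus positive. Hence $\mathcal V=V(x)+\phi\cdot\bar e^2$ is bounded above and below by positive multiples of $|(x,e)|^2$. Along flows, (2) gives

$$
\tfrac{d}{dt}\,\phi\cdot\bar e^2\le2(\phi\bar e)\cdot(A\bar e+G)\le2(\phi\bar e)\cdot A\bar e+|\phi\bar e|^2+|G|^2.
$$

Together with (3), this excludes finite escape. Ticks and transmissions contribute $\int D(\phi,d)\cdot\bar e^2\,\mu(\mathrm dd|\phi)$ to the generator $\mathscr L\mathcal V$. Adding these terms and using (7), we obtain

$$
\mathscr L\mathcal V\le-a_3|(x,e)|^2+a_4|w|^2\le-b_2\mathcal V+a_4|w|^2
$$

for some $b_2>0$. Apply Dynkin's formula to $e^{b_2t}\mathcal V$, stopped on leaving bounded sets. Fatou's lemma then gives (5). ∎

## Appendix B. Proof of Theorem 2: the dual certificate

For a function $h$ on $\mathbb R^\ell_{\ge0}$, define

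$$
\mathcal Th(\xi)=\min_{p\in\mathcal P}\Big[c(p)+\sum_Sq(S|p)h(R_S\xi)\Big].
$$

Theorem 2 follows from Proposition 1 below and Proposition 2 in Appendix C.

**Proposition 1.** *Let $P_1<P^\sharp_\alpha(\gamma)$ and $\gamma_1=(1+\alpha)^2\gamma$. There is a bounded $C^1$ function $h$ on $\mathbb R^\ell_{\ge0}$ such that $v=\nabla h/2\succeq0$, both $v$ and $\xi\cdot v$ are bounded, and*

$$
\gamma_1^2|\xi|^2+|v|^2+2v\cdot A\xi+\lambda(\mathcal Th-h)(\xi)\ge P_1\quad\text{for all }\xi\succeq0. \tag{10}
$$

**PROOF:** Fix $P_2\in(P_1,P^\sharp_\alpha(\gamma))$ and put

$$
H(z,\phi)=z^\top\mathbf H(\phi)z=\gamma^2|z|^2+|\phi z|^2+2(\phi z)\cdot Az.
$$

For $z,\phi\succeq0$, this is non-decreasing in $z$ and convex in $\phi$. Moreover, $s\mapsto H(\sqrt s,\phi)$ is concave, because it is a non-negative combination of the functions $\sqrt{s_is_j}$.

*Step 1: duality.* For $b:\mathcal G\to\mathbb R$ and vectors $s_\phi\succeq0$, $\phi\in\mathcal G$, consider

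$$
F(\mu;b,s)=\int\big[\lambda c(p)+\mathcal Ab(\phi,d)+H(\sqrt{s_\phi},\phi)+D(\phi,d)\cdot s_\phi\big]\,d\mu.
$$

The matrices in (7) are symmetric with non-negative off-diagonal entries. Such a matrix is negative semidefinite if and only if its quadratic form is non-positive on $\mathbb R^\ell_{\ge0}$. Hence $\sup_{b,s}F$ equals the objective of Problem 1 if $\mu$ is feasible, and $\infty$ otherwise.

The function $F$ is affine and continuous in $\mu$, which ranges over a weakly compact convex set. It is concave and continuous in $(b,s)$. Sion's minimax theorem [18] therefore gives $\min_\mu\sup_{b,s}F=\sup_{b,s}\min_\mu F$. In particular, there is a pair $(b,s)$ for which the integrand is everywhere at least $P_2$.

Define $U(s)=\min_{\phi\in\mathcal G}[b(\phi)+\phi\cdot s]$. Both $U$ and $\mathcal TU$ are concave and continuous. Minimising the integrand over $d$ gives

$$
H(\sqrt{s_\phi},\phi)+\kappa U(s_\phi)+\lambda\mathcal TU(s_\phi)-P_2\ge\nu\big[b(\phi)+\phi\cdot s_\phi\big],\qquad\phi\in\mathcal G. \tag{11}
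$$

*Step 2: leaving the grid.* Choose $\bar s$ so that every $s_\phi$ lies in $[0,\bar s]^\ell$. For $s\in[0,\bar s]^\ell$ and $\phi\in[0,M]^\ell$, let

$$
Q(s,\phi)=\frac{H(\sqrt s,\phi)+2\rho(M+|A|)|s|_1+\kappa U(s)+\lambda\mathcal TU(s)-P_2}{\nu}-\phi\cdot s,
$$

and let $B(\phi)=\max_sQ(s,\phi)$. Then $Q$ is concave in $s$ and convex in $\phi$, and $B$ is continuous and convex.

Let $\phi_+$ be $\phi$ rounded up to the grid. We have $H(z,\phi_+)\le H(z,\phi)+2\rho(M+|A|)|z|^2$. Thus (11) gives $B(\phi)\ge Q(s_{\phi_+},\phi)\ge b(\phi_+)$. Consequently,

$$
U(s)\le B(\phi)+\phi\cdot s+\rho|s|_1\quad\text{for all }s\succeq0,\ \phi\in[0,M]^\ell. \tag{12}
$$

*Step 3: regularisation.* For $0\le t<M$, set $\omega(t)=Mt/(M-t)$. Note that

$$
\omega(t)a^2=\max_{y\in\mathbb R}\big[ty^2-M(y-a)^2\big],\quad\text{attained at }y=\frac{Ma}{M-t}. \tag{13}
$$

Define

$$
h_0(\xi)=\inf_{\phi\in[0,M)^\ell}\Big[B(\phi)+\sum_i\omega(\phi_i)\xi_i^2\Big],\qquad\xi\succeq0.
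$$

This function is non-decreasing and lies between $\min B$ and $B(0)$.

Fix $\xi$ with positive entries. Since $\omega$ is strictly convex and blows up at $M$, the infimum is attained at a unique $\phi$, which depends continuously on $\xi$. Thus $h_0$ is $C^1$ on the open orthant. With $\eta_i=M\xi_i/(M-\phi_i)$, the vector $v=\nabla h_0(\xi)/2$ satisfies

$$
v_i=\omega(\phi_i)\xi_i,\qquad v=\phi\eta=M(\eta-\xi). \tag{14}
$$

The concave–convex function $Q(s,\phi)+\sum_i\omega(\phi_i)\xi_i^2$ has a saddle point, because the blow-up of $\omega$ confines $\phi$ to a compact box. Its $\phi$-component is the minimiser above, and its $s$-component satisfies $Q(s,\phi)=B(\phi)$. Put

$$
z=\sqrt s,\qquad\Delta=\frac2\nu(\phi z+Az),\qquad\theta=\frac{2(M+|A|)}\nu.
$$

Then $\Delta\succeq0$ and $|\Delta|\le\theta|z|$. Also, $\theta\le1/2$ by (8). Since $\omega'(\phi_i)\xi_i^2=\eta_i^2$, the first-order condition in $\phi_i$ is

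$$
\eta_i^2\ge z_i(z_i-\Delta_i),\quad\text{with equality if }\phi_i>0. \tag{15}
$$

This has two consequences. First, $z\preceq\eta+\Delta$, and hence $|z|\le2|\eta|$. Second, $\xi_i\le\eta_i\le z_i\le\sqrt{\bar s}$ whenever $\phi_i>0$. By (14), it follows that $0\le v_i\le M\sqrt{\bar s}$ and $\xi_iv_i\le M\bar s$.

*Step 4: the differential inequality.* By (13)–(15),

$$
h_0(\xi)=B(\phi)+\phi\cdot\eta^2-\frac{|v|^2}M\le B(\phi)+\phi\cdot s-\frac{|v|^2}M. \tag{16}
$$

Next, take any $S$ and any $\phi'\in[0,M)^\ell$. Use $y=(R_S\eta)_i$ in (13), followed by (15), to get

$$
\sum_i\omega(\phi_i')(R_S\xi)_i^2\ge\phi'\cdot R_S\eta^2-\frac{|v|^2}M\ge\phi'\cdot R_Ss-M\theta|z|^2-\frac{|v|^2}M.
$$

Adding $B(\phi')$, applying (12) and taking the infimum gives

$$
h_0(R_S\xi)\ge U(R_Ss)-(\rho+M\theta)|z|^2-\frac{|v|^2}M. \tag{17}
$$

The terms $|v|^2/M$ in (16) and (17) cancel, so

$$
\mathcal TU(s)-B(\phi)-\phi\cdot s\le(\mathcal Th_0-h_0)(\xi)+(\rho+M\theta)|z|^2.
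$$

Now expand the identity $Q(s,\phi)=B(\phi)$. Bound $\kappa U(s)$ by (12), and use the last display together with $2\rho(M+|A|)\le\nu\rho$. This yields

$$
P_2\le H(z,\phi)+(2\nu\rho+\lambda M\theta)|z|^2+\lambda(\mathcal Th_0-h_0)(\xi).
$$

Since $z\preceq\eta+\Delta$, $|\Delta|\le2\theta|\eta|$ and $|\mathbf H(\phi)|\le C_M$, we have

$$
H(z,\phi)\le H(\eta+\Delta,\phi)\le H(\eta,\phi)+6\theta C_M|\eta|^2.
$$

By (8), $6\theta C_M+4\lambda M\theta+8\nu\rho\le\alpha\gamma^2$. Therefore

$$
P_2\le(1+\alpha)\gamma^2|\eta|^2+|v|^2+2v\cdot A\eta+\lambda(\mathcal Th_0-h_0)(\xi).
$$

Substitute $\eta=\xi+v/M$, and use $|\eta|^2\le(1+\alpha)|\xi|^2+(1+1/\alpha)|v|^2/M^2$. By the choice of $M$, the coefficient of $|v|^2$ is at most $1+\alpha/4+\alpha/2$. On the open orthant, we thus have

$$
P_2\le(1+\alpha)^2\gamma^2|\xi|^2+(1+\alpha)|v|^2+2v\cdot A\xi+\lambda(\mathcal Th_0-h_0)(\xi).
$$

*Step 5: rescaling and shifting.* The function $h_1(\xi)=h_0(\sqrt{1+\alpha}\,\xi)$ satisfies the same inequality with the first two coefficients replaced by $(1+\alpha)^3\gamma^2$ and $1$.

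Let $h(\xi)=h_1(\xi+\delta\mathbf 1)$, where $\delta>0$ and $\mathbf 1=(1,\dots,1)$. This function is $C^1$ on the closed orthant and inherits the required bounds. Monotonicity gives $\mathcal Th(\xi)\ge\mathcal Th_1(\xi+\delta\mathbf 1)$. Also, $|\xi+\delta\mathbf 1|^2\le(1+\alpha)|\xi|^2+O(\delta^2)$, and the shift changes $2v\cdot A\xi$ by $O(\delta)$ uniformly in $\xi$. Hence the left-hand side of (10) is at least $P_2-O(\delta)$. Take $\delta$ small. ∎

## Appendix C. Proof of Theorem 2: the worst-case plant

The plant is a bank of planar oscillators, one per link. Their phases generate the errors prescribed by $h$. Their common amplitude stores the energy gained from those errors.

**Proposition 2.** *Let $h$ be as in Proposition 1, and let $\gamma_2>\gamma_1$ and $P<P_1$. There are a system in $\mathcal C(A,\gamma_2)$, of the form stated in Theorem 2, an initial state and $C_*>0$ for which (9) holds under every causal policy.*

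**PROOF:** *Step 1: construction.* Let $\beta=(P_1-P)/4$, and let $\bar v$ bound the components of $v$. Choose $K\ge1$ with

$$
\gamma_1^2K^2\ge P_1+\ell\bar v^2+\lambda(\sup h-\inf h).
$$

Choose a Lipschitz map $\tilde v:\mathbb R^\ell_{\ge0}\to[0,\bar v]^\ell$ with $|\tilde v-v|^2\le\beta$ on $\{|\xi|\le K\}$. Let $\operatorname{sat}$ be the projection onto $[0,\bar v]^\ell$, and let $\chi(t)=\min\{1,\max\{0,K+1-t\}\}$.

We will take $0<\varepsilon\le1/(K+1)$ small and $\Gamma$ large. Below, $C$ and $C_0$ denote constants independent of $\varepsilon$, $\Gamma$ and the policy.

The state is $x=(y,\zeta)\in\mathbb C^\ell\times\mathbb R^\ell$, and $e\in\mathbb C^\ell$. Write $\mathrm j=\sqrt{-1}$ and use $^*$ for conjugation. For $y\ne0$, define

$$
\varrho=\frac{|y|}{\sqrt\ell},\qquad
\iota_i=\frac{y_i}{\max\{|y_i|,\varrho\}},\qquad
\hat e=\frac{|e|}{\varepsilon\varrho},\qquad
\xi_i=\frac{\max\{0,-\operatorname{Im}(e_i\iota_i^*)\}}{\varepsilon\varrho},
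$$

$$
\hat v=\chi(\hat e)\tilde v(\xi),\qquad
u=\chi(\hat e)\Big(A\xi+\operatorname{sat}\frac{\zeta}{\varepsilon\varrho}\Big),\qquad
a=\frac{\varepsilon^2}{2\ell}\big(\gamma_1^2\min\{\hat e,K\}^2-|\hat v|^2-\beta\big).
$$

Then $|u|\le C$ and $|a|\le C_0\varepsilon^2$. The dynamics are

$$
\dot y_i=ay_i+\mathrm j\varepsilon\varrho u_i\iota_i,\qquad
\dot\zeta=\Gamma(\varepsilon\varrho\hat v-\zeta),\qquad
\dot e=-\dot y. \tag{18}
$$

At $y=0$, set $\dot y=0$ and $\dot\zeta=-\Gamma\zeta$.

Each non-linear term has the form $\varrho\,\Psi(y/\varrho,e/\varrho,\zeta/\varrho)$. Here $\Psi$ is bounded and Lipschitz, and it is unchanged when its arguments are clipped to a large box. Therefore (18) is globally Lipschitz.

Write the first two equations of (18) as $\dot x=\mathbf f(x,e)$. Consider the plant $\dot x=\mathbf f(x,U_{\rm in}-y)$ with input $U_{\rm in}$ and output $y$. Send $y_i$ over link $i$, hold the received value $\hat y_i$ constant, and use the static controller $U_{\rm in}=\hat y$. With $e=\hat y-y$, this WNCS is exactly (18).

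*Step 2: membership in the class.* Since $\varepsilon\varrho\xi\preceq\bar e$, condition (2) holds with $G_i(x)=|\zeta_i|+C_0\varepsilon^2|y_i|$. Furthermore,

$$
\tfrac d{dt}|y|^2=2a|y|^2\le\gamma_1^2|e|^2-|\varepsilon\varrho\hat v|^2-\frac{\beta\varepsilon^2}\ell|y|^2,\qquad
\tfrac d{dt}\frac{|\zeta|^2}\Gamma\le|\varepsilon\varrho\hat v|^2-|\zeta|^2.
$$

Choose $1<\Theta'<\Theta<\gamma_2^2/\gamma_1^2$, and set $V=\Theta(|y|^2+|\zeta|^2/\Gamma)$. Then

$$
\dot V\le\Theta\gamma_1^2|e|^2-\Theta|\zeta|^2-\frac{\Theta\beta\varepsilon^2}\ell|y|^2,\qquad
|G|^2\le\Theta'|\zeta|^2+C\varepsilon^4|y|^2.
$$

Thus (3) holds with gain $\gamma_2$ for all small $\varepsilon$ and every $\Gamma>0$.

*Step 3: the normalised errors.* Start from $y=\mathbf 1$, $\zeta=0$ and $e=0$. Since $\frac d{dt}|y_i|^2=2a|y_i|^2$, we have $|y_i|=\varrho>0$ at all times. Hence $\dot\varrho=a\varrho$ and $\dot y_i=(a+\mathrm j\varepsilon u_i)y_i$.

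Put $E_i=-e_i/(\varepsilon y_i)=(1-\hat y_i/y_i)/\varepsilon$. Then $|E|=\hat e$, and between transmissions,

$$
\dot E_i=(1-\varepsilon E_i)(a/\varepsilon+\mathrm ju_i).
$$

We have $u_i(1-\varepsilon\operatorname{Re}E_i)\ge0$, because $u\succeq0$ and $u$ vanishes for $|E|\ge K+1$. It follows that $\operatorname{Im}E_i$ stays non-negative. Therefore $\xi=\operatorname{Im}E$, and

$$
\dot\xi_i=u_i(1-\varepsilon\operatorname{Re}E_i)-a\xi_i,\qquad\xi(t_k^+)=R_{S_k}\xi(t_k). \tag{19}
$$

Let $Y=\zeta/(\varepsilon\varrho)-\hat v$. Between transmissions,

$$
\dot Y=-(\Gamma+a)Y-a\hat v-\tfrac d{dt}\hat v.
$$

The vector $\hat v$ is a Lipschitz function of $E$ that vanishes for $|E|\ge K+1$, and $|\dot E|\le C$ for $|E|\le K+1$. Hence, for $\Gamma\ge2C_0$, we have $\frac d{dt}|Y|\le-\Gamma|Y|/2+C$ almost everywhere. The jumps of $Y$ are bounded by $C$. Integrating gives

$$
\int_0^t|Y|\,ds\le\frac{C(1+t+N(t))}\Gamma. \tag{20}
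$$

*Step 4: growth.* Set $C_*=2\ell/\varepsilon^2$ and $\Lambda=\mathcal Th-h$, and define

$$
Z=C_*\log\varrho+h(\xi)+J.
$$

Between transmissions,

$$
\dot Z=\gamma_1^2\min\{\hat e,K\}^2-|\hat v|^2-\beta+2v\cdot\dot\xi.
$$

Suppose first that $\hat e\le K$. Then $|\xi|\le\hat e$ and $\hat v=\tilde v(\xi)$, and (19) gives $|\dot\xi-A\xi-\hat v|\le|Y|+C\varepsilon$. Using $2v\cdot\hat v-|\hat v|^2=|v|^2-|v-\hat v|^2$ and (10), we obtain

$$
\dot Z+\lambda\Lambda(\xi)\ge P_1-2\beta-C(|Y|+\varepsilon). \tag{21}
$$

Suppose next that $\hat e>K$. Then (19) gives $2v\cdot\dot\xi\ge-2|a|\,v\cdot\xi\ge-C\varepsilon^2$. Since $\Lambda\ge\inf h-\sup h$, the choice of $K$ again gives (21).

The jump of $Z$ at $t_k$ is $c(p_k)+h(R_{S_k}\xi)-h(\xi)$, with $\xi$ evaluated just before the jump. It is bounded. For any causal policy, its conditional mean given the past and $p_k$ is at least $\Lambda(\xi)$. By the strong law for bounded martingale differences, the jumps up to time $t$ sum to at least

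$$
\sum_{t_k\le t}\Lambda(\xi(t_k^-))-o(t)\quad\text{a.s.}
$$

The process $\sum_{t_k\le t}\Lambda(\xi(t_k^-))-\lambda\int_0^t\Lambda(\xi)\,ds$ is a square-integrable martingale with predictable quadratic variation $O(t)$. It is therefore also $o(t)$ a.s. Combining these facts with (20), (21) and $N(t)/t\to\lambda$ gives

$$
\liminf_{t\to\infty}\frac{Z(t)}t\ge P_1-2\beta-C\varepsilon-\frac{C(1+\lambda)}\Gamma\quad\text{a.s.}
$$

The right-hand side is at least $P$ for small $\varepsilon$ and large $\Gamma$. Since $h$ is bounded and $|x|\ge\varrho$, (9) follows. ∎

To conclude the proof of Theorem 2, apply Propositions 1 and 2 with $P_1\in(P,P_\alpha^\sharp(\gamma))$ and $\gamma_2=(1+\alpha)^3\gamma$. ∎

## Appendix D. Proof of Theorem 4

Let $\tau_i(t)=\int_0^t(u^2+2L_iu+\gamma^2)^{-1}du$ and $T_i=T(\gamma,L_i)$. The function $\tau_i$ is concave and increasing, with $\tau_i(0)=0$ and $\tau_i<T_i$.

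(i) Let $\mu$ be feasible for Problem 1, and take $b(\phi)=\tau_i(\phi_i)$. For every $S$,

$$
\tau_i(\phi^S_i)\le\tau_i\big((R_S\phi^S)_i\big)+T_i\,\mathbf 1_{\{i\in S\}}.
$$

Concavity therefore gives

$$
\mathcal Ab(\phi,d)\le\tau_i'(\phi_i)D_i(\phi,d)+\lambda T_if_i(p).
$$

The $i$th diagonal entry of (7) says that the conditional mean of $D_i$ given $\phi$ is at most $-1/\tau_i'(\phi_i)$. Integrating and using (6), we get $\lambda\int f_i\,d\mu\ge1/T_i$. Thus $P^\sharp_\alpha(\gamma)\ge\Pi(r^*)$.

Apply this bound at the gain $\gamma/(1+\alpha)^3$ and use Theorem 3(i). Letting $\alpha\to0$ proves (i), by continuity of $T$ and lower semicontinuity of $\Pi$.

(ii) Apply (i) to the $n$-fold network and sum the throughput constraints within each cell. This gives $P^{(n)}_{\rm ack}\ge P^{(n)}_{\rm full}\ge n\Pi(r^*)$.

For the upper bound, let $m$ attain $\Pi(r')$. Use the cyclic policy in the statement, with $p_k$ drawn from $m$. Cell $i$ then delivers packets at a rate $n\hat r_i$, where $\hat r_i\ge r_i'$.

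Choose $T_i'\in(1/r_i',T_i)$, and let $\psi_i=\tau_i^{-1}$ on $[0,T_i']$. Note that $\psi_i'=\psi_i^2+2L_i\psi_i+\gamma^2$. Give the link in position $k\in\{1,\dots,n\}$ of the queue of cell $i$ the weight $w_{i,k}=\psi_i(kT_i'/n)$, and set $w_{i,0}=0$.

The queue positions define the modes, with $\kappa=0$. Their uniform distribution is invariant, so (6) holds. A delivery resets the error of the first link in the queue and advances all the others. As the growth matrix is diagonal, (7) reduces to

$$
n\hat r_i(w_{i,k}-w_{i,k-1})\ge w_{i,k}^2+2L_iw_{i,k}+\gamma^2=\psi_i'(kT_i'/n).
$$

The left-hand side is at least $r_i'T_i'\,\psi_i'((k-1)T_i'/n)$. Since $r_i'T_i'>1$ and $\log\psi_i'$ is uniformly continuous on $[0,T_i']$, the inequality holds for all $i$ and $k$ once $n$ is large. The Lyapunov argument of Appendix A then shows that this policy stabilises the class. Hence $P^{(n)}_{\rm ack}\le n\Pi(r')$.

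Finally, replace $r'$ by $(1-t)r^*+tr'$ and let $t\downarrow0$. Convexity of $\Pi$ gives $\limsup_nP^{(n)}_{\rm ack}/n\le\Pi(r^*)$. ∎
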